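# An Approximation Scheme for Spot Revenue in Integrated Ad Delivery Planning at Fixed Non-Dyadic Risk Levels

Claude

*Autonomous unpublished manuscript*

Consider an online publisher that serves guaranteed contracts and budget-limited spot campaigns from one uncertain pool of impressions. Shen, Li, Chen, and Pan (2021) cast this problem as a distributionally robust chance-constrained program with independent, symmetric, bounded supplies, and they showed how to compute a feasible solution. We show that their solution can attain an arbitrarily small fraction of the optimum, and we replace it with one that carries an optimality guarantee. Suppose that supplies are nonnegative and that the risk level is a fixed non-dyadic rational, i.e., its reduced denominator is not a power of two. For every fixed $\delta>0$, a deterministic polynomial-time algorithm then maximizes the worst-case revenue quantile within a factor $1-\delta$ over any given polytope of plans, including theirs. The risk level is not relaxed, and the numbers of segments and spot campaigns are arbitrary. A fixed number of the original delivery and reach chance constraints, at such risk levels, can also be enforced, with reach requiring supplies of at least one. The comparison is then with plans that meet targets raised by the factor $1/(1-\delta)$. Unless P = NP, there is no approximation scheme at any dyadic risk level, no fully polynomial scheme at any rational level, and no way to drop the bound on the number of general chance constraints.

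*Key words*: display advertising, ad delivery planning, distributionally robust chance-constrained optimization, approximation scheme, submodularity

## 1. Introduction

A display advertising publisher divides its traffic among campaigns before it knows how much traffic will arrive. A useful planning method should keep the publisher's promises with the stated probabilities, and it should give up little revenue in doing so. This paper asks when both requirements can be met in polynomial time.

### 1.1. The Current Approach

The model ADP-0 of Shen et al. (2021) maximizes a worst-case quantile of spot revenue, subject to chance constraints on the delivery and reach of each guaranteed campaign. The authors replace ADP-0 with a robust model, ADP-1, built on the uncertainty sets of Bertsimas and Sim (2004). Their main theorem (Theorem 2, Safe Approximation) starts from an optimal plan $\boldsymbol p^*$ of ADP-1 and uses a semidefinite program to obtain a revenue level $t^*$. It states that $(\boldsymbol p^*,t^*)$ is feasible for ADP-0.

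### 1.2. Inefficiencies of the Current Approach

That theorem leaves two losses unbounded. The level $t^*$ may understate the revenue quantile of $\boldsymbol p^*$, and $\boldsymbol p^*$ may be a poor plan because it optimizes a different objective. The error bound in their Proposition 8 addresses neither loss, since it compares ADP-1 with a further approximation. Proposition 1 below shows that the second loss alone can be nearly total.

### 1.3. Our Method and Contributions

We approximate the worst-case quantile by a maximum of polynomially many concave functions of the plan. Our results keep the distributional assumption of Shen et al. and require nonnegative supplies, of at least one where reach is constrained.

(1) We strengthen the safe approximation theorem to an approximation scheme (Theorem 1). At any fixed non-dyadic rational risk level, we compute a feasible solution of ADP-0 that is within $1-\delta$ of the best true revenue quantile among all plans admitted by ADP-1. This holds for any numbers of segments and of campaigns of both types.

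(2) We obtain a guarantee against ADP-0 itself, with the benchmark's delivery and reach targets raised by $1/(1-\delta)$. It allows a fixed number of general constraints at fixed non-dyadic rational levels. It also allows any number of constraints whose risk levels are below $1/2$ and whose targets are large relative to the fluctuation of a single segment.

(3) Assuming P $\ne$ NP, we determine exactly which rational risk levels admit an approximation scheme for revenue (Theorem 2). There is one at 10%, for example, and none at 12.5%. We also rule out a fully polynomial scheme and an unbounded number of general constraints.

These are complexity results. The degree of our polynomial is very large, and we do not propose the algorithm for direct implementation.

Section 2 discusses related work, and Section 3 states the model and the main theorem. Section 4 develops the algorithm, Section 5 gives the hardness results, and Section 6 concludes. The proofs appear in the e-companion after the references.

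## 2. Literature Review

The first related stream concerns ad delivery. Turner (2012) planned guaranteed campaigns under audience uncertainty, and Deza et al. (2015) gave a chance-constrained formulation. Balseiro et al. (2014) coordinated guaranteed contracts with an exchange. We take the integrated model of Shen et al. (2021) as given.

The second stream develops safe approximations of chance constraints. Examples include the Bernstein and conditional value-at-risk (CVaR) approximations (Nemirovski and Shapiro 2006, Zymler et al. 2013) and probabilistic guarantees for robust solutions (Bertsimas et al. 2021). Jiang and Xie (2022) and Wang et al. (2026) reduce the conservatism of CVaR. Ardestani-Jaafari and Delage (2016) treat robust sums of piecewise linear functions. These methods do not give a $1-\delta$ guarantee for our quantile objective. Xie and Ahmed (2020) proved a general inapproximability result and gave a bicriteria algorithm for covering problems that enlarges the risk level.

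The third stream, the closest to our result, designs approximation algorithms under independence, beginning with Kleinberg et al. (2000) and Goel and Indyk (1999). The general knapsack schemes of Bhalgat et al. (2011) and Li and Yuan (2013) relax both the threshold and the probability. Daskalakis et al. (2014) and De (2018) keep the threshold and allow an additive error in the probability. We borrow their strategy, based on Servedio (2007), of enumerating a few influential variables. These works concern a linear form with known distributions, and they cover marginals and decision sets that we do not. Our objective contains arbitrarily many truncated linear forms, the distribution is ambiguous, and no error in the probability is allowed. We know of no earlier approximation scheme for this setting.

Our proofs use several further ideas. The query procedure in Lemma 2 is the decomposition of submodular functions due to Gupta et al. (2011), in the decision-tree form of Feldman et al. (2013). Feldman and Vondrák (2016) approximate submodular functions using few variables. We need an error probability smaller than the probability of a single outcome of those variables, which we obtain by an iteration in the style of strong regularity (Alon et al. 2000). Akmal and Williams (2021) and Tantau (2022) showed that threshold counting for bounded-width CNF formulas is governed by gaps around the threshold. Our dichotomy is an analogue of that phenomenon, and our reduction also uses their device of letting a very rare event break an exact tie.

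## 3. Model

### 3.1. Problem Definition

Table 1 lists the notation, which follows Shen et al. (2021). All data are nonnegative rationals, and $\varphi$ and $N_v$ are positive integers.

**Table 1** Notation

| Symbol | Description |
|---|---|
| $\mathcal V$ | viewer segments, $n$ in number |
| $\mathcal J,\ \mathcal W$ | guaranteed campaigns and spot campaigns |
| $\mathcal V_j,\ \mathcal V_w$ | segments targeted by campaigns $j$ and $w$ |
| $D_j,\ R_j$ | delivery and reach targets |
| $B_w,\ e_{vw}$ | budget and revenue per impression |
| $N_v,\ \varphi$ | segment population and slots per page |
| $\mu_v,\ \hat s_v$ | center and half-width of the supply interval |
| $p_{vj},\ p_{vw}$ | shares of segment $v$ assigned to campaigns that target it |

Let $\mathcal P_0$ be the polytope of plans $\boldsymbol p\ge0$ in which the shares of each segment sum to at most one. Write the supply as $s_v(\xi)=\mu_v+\hat s_v\xi_v$.

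ASSUMPTION 1. *The ambiguity set $\mathcal D$ consists of all laws under which the $\xi_v$ are independent and symmetric on $[-1,1]$.*

ASSUMPTION 2. *We have $\mu_v-\hat s_v\ge0$ for every segment, and $\mu_v-\hat s_v\ge1$ for every segment that appears in a reach constraint.*

Assumption 1 is that of Shen et al. The second part of Assumption 2 makes reach concave in the plan, a property they also use.

### 3.2. Model Formulation

The three kinds of *payoff* are revenue, delivery, and reach:

$$F_0(\boldsymbol p,\xi)=\sum_{w\in\mathcal W}\min\Big\{\sum_{v\in\mathcal V_w}\varphi e_{vw}p_{vw}s_v(\xi),\ B_w\Big\},$$

$$F_j^d(\boldsymbol p,\xi)=\sum_{v\in\mathcal V_j}\varphi p_{vj}s_v(\xi),\qquad F_j^r(\boldsymbol p,\xi)=\sum_{v\in\mathcal V_j}\psi_v(s_v(\xi),p_{vj}),$$

where

$$\psi_v(s,p)=N_v-N_v\Big[1-\frac{1-(1-p)^\varphi}{N_v}\Big]^s .$$

The worst-case quantile of a payoff $F$ at risk level $\varepsilon\in(0,1)$ is

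$$Q(\boldsymbol p)=\max\Big\{t:\ \sup_{\mathbb P\in\mathcal D}\mathbb P\{F(\boldsymbol p,\xi)<t\}\le\varepsilon\Big\}.$$

The maximum exists because $F$ is bounded and $\mathbb P\{F<t\}$ is left-continuous in $t$.

Let $\mathcal I_0$ index the delivery and reach constraints with positive targets. Constraint $i$ has payoff $F_i$, target $T_i$ (some $D_j$ or $R_j$), risk level $\varepsilon_i$, and quantile $Q_i$. Revenue has risk level $\varepsilon_0$ and quantile $Q_0$. The planning model is

$$[\text{ADP-0}]\qquad \max\big\{t:\ Q_0(\boldsymbol p)\ge t,\quad Q_i(\boldsymbol p)\ge T_i\ \ \forall i\in\mathcal I_0,\quad \boldsymbol p\in\mathcal P_0\big\}.$$

### 3.3. Safe Approximation

We first quantify the weakness of the existing guarantee.

PROPOSITION 1 **(Unbounded Loss)**. *For every integer $H\ge1$, there is an instance with $\varepsilon_0=1/10$ in which ADP-0 has value at least $H$, while every optimal plan $\boldsymbol p^*$ of ADP-1 has $Q_0(\boldsymbol p^*)\le8$. In particular, $t^*\le8$.*

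To state the main theorem, define the *swing* $\Delta_i$ of a constraint of campaign $j$. It is $2\varphi\max_{v\in\mathcal V_j}\hat s_v$ for delivery and $\max_{v\in\mathcal V_j}\lceil2\hat s_v\rceil$ for reach. Given an accuracy $\delta$, call constraint $i$ *fine-grained* if

$$\varepsilon_i<1/2\qquad\text{and}\qquad T_i\ge8\delta^{-2}\Delta_i\lceil\log_2(1/\varepsilon_i)\rceil .$$

The algorithm receives a set $\mathcal I\subseteq\mathcal I_0$ of chance constraints to enforce. It also receives a polytope $\mathcal P\subseteq\mathcal P_0$, described by rational linear inequalities that may use auxiliary variables. Its benchmark is

$$\mathcal P_\delta=\{\boldsymbol p\in\mathcal P:\ Q_i(\boldsymbol p)\ge T_i/(1-\delta)\ \ \forall i\in\mathcal I\}.$$

THEOREM 1 **(Near-Optimal Safe Approximation)**. *Let Assumptions 1 and 2 hold. Fix a rational $\delta\in(0,1)$ and integers $k\ge0$ and $q\ge3$. Suppose that at most $k$ constraints in $\mathcal I$ are not fine-grained. Suppose also that their risk levels and $\varepsilon_0$ are non-dyadic rationals with denominators at most $q$. Then a deterministic polynomial-time algorithm either correctly reports that $\mathcal P_\delta$ is empty or returns $(\boldsymbol p,t)$ such that*

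*(i) $\boldsymbol p\in\mathcal P$, $Q_0(\boldsymbol p)\ge t$, and $Q_i(\boldsymbol p)\ge T_i$ for all $i\in\mathcal I$;*

*(ii) $t\ge(1-\delta)Q_0(\boldsymbol p')$ for every $\boldsymbol p'\in\mathcal P_\delta$.*

*The polynomial has degree $(k+1)m^{O(m)}\log q$, where $m=\lceil6/\delta\rceil$.*

By Propositions 2, 3, 5, and 6 of Shen et al., the feasible plans of ADP-1 form an explicitly described polytope, and they satisfy all delivery and reach chance constraints. Taking this polytope as $\mathcal P$, with $\mathcal I=\emptyset$, gives part (a) below. Taking $\mathcal P=\mathcal P_0$ and $\mathcal I=\mathcal I_0$ gives part (b).

COROLLARY 1. *Let Assumptions 1 and 2 hold, and fix $\delta$ and a non-dyadic rational $\varepsilon_0$.*

*(a) Whenever ADP-1 is feasible, one can compute in polynomial time a feasible solution of ADP-0 with $t\ge(1-\delta)Q_0(\boldsymbol p')$ for every feasible plan $\boldsymbol p'$ of ADP-1.*

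*(b) Suppose that $\mathcal I_0$ satisfies the hypotheses of Theorem 1 and that ADP-0 is feasible with targets $T_i/(1-\delta)$. Then one can compute in polynomial time a feasible solution of the original ADP-0 whose value is at least $1-\delta$ times the optimum under the raised targets.*

REMARK 1. Keeping the better of the solution in (a) and $(\boldsymbol p^*,t^*)$ gives a method that is never worse than that of Shen et al. By Proposition 1, it can be better by an arbitrary factor. The risk levels in their experiments (1%, 5%, 10%, and 15%) are all non-dyadic. At a dyadic level, one may run our algorithm at any smaller non-dyadic level. The output stays feasible, but the benchmark then uses the smaller level.

REMARK 2. An exact CVaR computation would not give (ii). Take $\varphi=1$, four segments with $\mu_v=\hat s_v=1$, and one spot campaign with unit price and budget. At $\varepsilon_0=1/10$ the optimum is $1$. Revenue can vanish with probability $1/16$, so worst-case CVaR certifies at most $1-10/16=3/8$.

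## 4. Model Transformation

### 4.1. Transformation of Chance Constraints

Throughout, $\sigma$ is a vector of independent uniform signs, and $\circ$ is the coordinatewise product. A function $f$ has *diminishing returns* if

$$f(x+u)-f(x)\ge f(x'+u)-f(x')$$

whenever $x\le x'$, $u\ge0$, and all four points lie in its domain. On $\{-1,1\}^n$ this is submodularity.

LEMMA 1. *Fix a plan and a payoff, and write $F(\xi)$ for $F(\boldsymbol p,\xi)$.*

*(a) $F$ is nonnegative, nondecreasing, and concave, and it has diminishing returns. The same holds for $\min\{F,t\}$ when $t\ge0$.*

*(b) If $\lambda\ge1$ and $s(\xi')\le\lambda s(\xi)$, then $F(\xi')\le\lambda F(\xi)$.*

*(c) $\sup_{\mathbb P\in\mathcal D}\mathbb P\{F(\xi)<t\}=\sup_{b\in[0,1]^n}\mathbb P\{F(b\circ\sigma)<t\}$.*

For a function $f$ of uniform signs, let $\mathbb E_S^-f$ and $\mathbb E_S^+f$ be its means when the coordinates in $S$ are fixed at $-1$ and at $+1$, respectively. These means control both tails, even if $f$ has large increments.

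LEMMA 2. *Let $f\ge0$ be nondecreasing and submodular on a cube of signs. Let $t>0$ and $\theta,\eta\in(0,1)$, and let $h\ge8\theta^{-2}\ln(2/\eta)$ be an integer.*

*(a) If $\mathbb E_S^-f\ge t$ for all $|S|\le h$, then $\mathbb P\{f<(1-\theta)t\}\le\eta$.*

*(b) If $\mathbb E_S^+f\le(1-\theta)t$ for all $|S|\le h$, then $\mathbb P\{f\ge t\}\le\eta$.*

Now fix a payoff $F$ whose risk level $\varepsilon$ is non-dyadic with denominator at most $q$. Set

$$\theta=\frac1m,\qquad \ell=2+\lceil\log_2q\rceil,\qquad \bar K=(3m)^{2m}\ell,$$

and, for each integer $K\ge0$,

$$\eta_K=\frac{2^{-K-1}}q,\qquad h_K=8m^2(K+\ell),\qquad a_K=\lfloor2^K\varepsilon\rfloor .$$

Lemma 2 applies with $(\eta,h)=(\eta_K,h_K)$. The number $2^K\varepsilon$ is not an integer and has denominator at most $q$, so

$$a_K2^{-K}+2\eta_K\ \le\ \varepsilon\ \le\ (a_K+1)2^{-K}-2\eta_K. \tag{1}$$

This is our only use of the non-dyadic hypothesis.

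The next lemma finds a bounded *core* of segments outside which no small group matters much.

LEMMA 3. *Fix $\boldsymbol p$ and $t>0$, and let $f=\min\{F(\boldsymbol p,\cdot),t\}$. There is a set $\mathcal K\subseteq\mathcal V$ of size $K\le\bar K$ with the following property. For $z\in[-1,1]^{\mathcal K}$, let $f_z$ be $f$ with $\xi_{\mathcal K}=z$, viewed as a function of signs on $\mathcal V\setminus\mathcal K$. Then, for every such $z$ and every $S\subseteq\mathcal V\setminus\mathcal K$ with $|S|\le h_K$,*

$$\mathbb Ef_z-\theta t\ \le\ \mathbb E_S^-f_z\ \le\ \mathbb E_S^+f_z\ \le\ \mathbb Ef_z+\theta t .$$

Let $\mathcal Z=\{\pm1/m,\pm2/m,\dots,\pm1\}$. An *orbit* in $\mathcal Z^{\mathcal K}$ is a set of $2^K$ points that differ only in their signs. A *certificate* is a pair $c=(\mathcal K,\mathcal G)$ such that $K=|\mathcal K|\le\bar K$ and $\mathcal G\subseteq\mathcal Z^{\mathcal K}$ omits at most $a_K$ points of each orbit. When $K=0$, the set $\mathcal Z^{\mathcal K}$ is a single point. Since $a_K<2^K$, the set $\mathcal G$ is never empty.

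Let $M(\boldsymbol p,z,S)$ be the mean of $F(\boldsymbol p,\xi)$ when $\xi=z$ on $\mathcal K$, $\xi=-1$ on $S$, and the other coordinates are uniform signs. The value of the certificate is

$$U_c(\boldsymbol p)=\min\{M(\boldsymbol p,z,S):\ z\in\mathcal G,\ S\subseteq\mathcal V\setminus\mathcal K,\ |S|\le h_K\}. \tag{2}$$

A certificate thus excuses a limited number of core outcomes. In every other core outcome, it measures the mean payoff after any $h_K$ further segments drop to their lowest supply.

PROPOSITION 2 **(Safety)**. *For every plan and every certificate, $Q(\boldsymbol p)\ge(1-2\theta)U_c(\boldsymbol p)$.*

PROPOSITION 3 **(Tightness)**. *For every plan there is a certificate with $U_c(\boldsymbol p)\ge(1-3\theta)Q(\boldsymbol p)$.*

REMARK 3. Both propositions use the same risk level. The core contributes a failure probability that is a multiple of $2^{-K}$, and the other segments contribute an error of at most $\eta_K$. By (1), that error cannot carry the total across $\varepsilon$ in either direction.

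### 4.2. Transformation into Linear Programs

PROPOSITION 4 **(Linear Representation)**. *Fix $\theta$. For each payoff and each $(z,S)$, one can construct in deterministic polynomial time a function $\hat M$ of the plan that is a sum of minima of rational affine functions and satisfies*

$$(1-\theta)M(\boldsymbol p,z,S)\le\hat M(\boldsymbol p,z,S)\le M(\boldsymbol p,z,S)\qquad\forall\boldsymbol p\in\mathcal P_0 .$$

Define $\hat U_c$ by using $\hat M$ in (2). A lower bound on $\hat U_c$ is then a system of polynomially many linear inequalities, with one auxiliary variable for each minimum in $\hat M$.

### 4.3. Solution Procedure

Let $\mathcal I_f$ be the set of fine-grained constraints in $\mathcal I$. For $i\in\mathcal I_f$, let $M_i(\boldsymbol p)=\mathbb EF_i(\boldsymbol p,\sigma)$, and let $\hat M_i$ be its approximation from Proposition 4 with $\mathcal K=S=\emptyset$.

Choose a certificate $c_0$ for revenue and a certificate $c_i$ for each $i\in\mathcal I\setminus\mathcal I_f$, each for its own payoff and risk level. This choice defines a linear program:

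$$
\begin{aligned}
[\text{ADP-C}]\qquad\max\ \ &t\\
\text{s.t.}\ \ &(1-2\theta)\hat U_{c_0}(\boldsymbol p)\ge t,\\
&(1-2\theta)\hat U_{c_i}(\boldsymbol p)\ge T_i, &&\forall i\in\mathcal I\setminus\mathcal I_f,\\
&(1-\delta/2)\hat M_i(\boldsymbol p)\ge T_i, &&\forall i\in\mathcal I_f,\\
&\boldsymbol p\in\mathcal P .
\end{aligned}
$$

The algorithm of Theorem 1 solves ADP-C for every choice of certificates and returns the best solution. If all these programs are infeasible, it reports that $\mathcal P_\delta$ is empty.

## 5. Limits of Approximation

An *approximation scheme* returns a feasible $(\boldsymbol p,t)$ with $t$ at least $1-\delta$ times the optimum, in polynomial time for each fixed $\delta$. It is *fully polynomial* if its time is also polynomial in $1/\delta$. The arithmetic hypothesis of Theorem 1 turns out to be necessary.

THEOREM 2 **(Risk-Level Dichotomy)**. *Suppose that P $\ne$ NP, and fix a rational $\varepsilon_0\in(0,1)$. Consider ADP-0 under Assumptions 1 and 2, with no guaranteed campaigns.*

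*(a) An approximation scheme exists if and only if $\varepsilon_0$ is non-dyadic.*

*(b) No fully polynomial approximation scheme exists.*

The parameter $k$ cannot be left unbounded either.

PROPOSITION 5 **(Many Guaranteed Campaigns)**. *Fix a rational $\delta\in(0,1/9)$. Unless P = NP, no polynomial-time algorithm achieves the conclusion of Theorem 1 with $k$ unrestricted. This holds even if $\mathcal P=\mathcal P_0$ and all constraints are delivery constraints with risk level $3/10$.*

REMARK 4. The hard instances have $\hat s_v=\mu_v$. We do not claim these lower bounds for instances restricted to narrow supply intervals.

## 6. Conclusions

At fixed non-dyadic rational risk levels, and with nonnegative supplies, the feasibility guarantee of Shen et al. can be combined with near-optimal spot revenue. The comparison is with their whole set of admissible plans. Under the conditions of Corollary 1(b), it is with ADP-0 itself at slightly raised targets. The hardness results explain why the statement restricts the risk level and the number of general constraints.

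We leave open whether the degree of the polynomial can be made independent of $\delta$. It would also be useful to learn whether certificates with much smaller parameters perform well on real data.

## References

Akmal S, Williams R (2021) MAJORITY-3SAT (and related problems) in polynomial time. *Proc. 62nd IEEE Sympos. Foundations Comput. Sci.*

Alon N, Babai L, Itai A (1986) A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7(4):567–583.

Alon N, Fischer E, Krivelevich M, Szegedy M (2000) Efficient testing of large graphs. *Combinatorica* 20(4):451–476.

Ardestani-Jaafari A, Delage E (2016) Robust optimization of sums of piecewise linear functions with application to inventory problems. *Oper. Res.* 64(2):474–494.

Balseiro SR, Feldman J, Mirrokni V, Muthukrishnan S (2014) Yield optimization of display advertising with ad exchange. *Management Sci.* 60(12):2886–2907.

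Berman P, Karpinski M (1999) On some tighter inapproximability results. *Proc. 26th Internat. Colloquium Automata, Languages, Programming*, 200–209.

Bertsimas D, den Hertog D, Pauphilet J (2021) Probabilistic guarantees in robust optimization. *SIAM J. Optim.* 31(4):2893–2920.

Bertsimas D, Sim M (2004) The price of robustness. *Oper. Res.* 52(1):35–53.

Bhalgat A, Goel A, Khanna S (2011) Improved approximation results for stochastic knapsack problems. *Proc. 22nd ACM-SIAM Sympos. Discrete Algorithms*.

Boucheron S, Lugosi G, Massart P (2000) A sharp concentration inequality with applications. *Random Structures Algorithms* 16(3):277–292.

Daskalakis C, De A, Diakonikolas I, Moitra A, Servedio RA (2014) A polynomial-time approximation scheme for fault-tolerant distributed storage. *Proc. 25th ACM-SIAM Sympos. Discrete Algorithms*.

De A (2018) Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. *Proc. 29th ACM-SIAM Sympos. Discrete Algorithms*. arXiv:1712.00918.

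Deza A, Huang K, Metel MR (2015) Chance constrained optimization for targeted internet advertising. *Omega* 53:90–96.

Diakonikolas I, Gopalan P, Jaiswal R, Servedio RA, Viola E (2010) Bounded independence fools halfspaces. *SIAM J. Comput.* 39(8):3441–3462.

Ebenlendr T, Krčál M, Sgall J (2014) Graph balancing: A special case of scheduling unrelated parallel machines. *Algorithmica* 68(1):62–80.

Feldman V, Kothari P, Vondrák J (2013) Representation, approximation and learning of submodular functions using low-rank decision trees. *Proc. 26th Conf. Learning Theory*. arXiv:1304.0730.

Feldman V, Vondrák J (2016) Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.* 45(3):1129–1170.

Goel A, Indyk P (1999) Stochastic load balancing and related problems. *Proc. 40th IEEE Sympos. Foundations Comput. Sci.*

Gupta A, Hardt M, Roth A, Ullman J (2011) Privately releasing conjunctions and the statistical query barrier. *Proc. 43rd ACM Sympos. Theory Comput.*

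Jiang N, Xie W (2022) ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. *Oper. Res.* 70(6):3581–3600.

Kleinberg J, Rabani Y, Tardos É (2000) Allocating bandwidth for bursty connections. *SIAM J. Comput.* 30(1):191–217.

Li J, Yuan W (2013) Stochastic combinatorial optimization via Poisson approximation. *Proc. 45th ACM Sympos. Theory Comput.*

Nemirovski A, Shapiro A (2006) Convex approximations of chance constrained programs. *SIAM J. Optim.* 17(4):969–996.

Servedio RA (2007) Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16(2):180–209.

Shen H, Li Y, Chen Y, Pan K (2021) Integrated ad delivery planning for targeted display advertising. *Oper. Res.* 69(5):1409–1429.

Tantau T (2022) On the satisfaction probability of $k$-CNF formulas. *Proc. 37th Comput. Complexity Conf.*

Tovey CA (1984) A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8(1):85–89.

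Turner J (2012) The planning of guaranteed targeted display advertising. *Oper. Res.* 60(1):18–33.

Valiant LG (1979) The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8(3):410–421.

Vondrák J (2010) A note on concentration of submodular functions. arXiv:1005.2791.

Wang Y, Jiang N, Shen H (2026) On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.

Xie W, Ahmed S (2020) Bicriteria approximation of chance-constrained covering problems. *Oper. Res.* 68(2):516–533.

Zymler S, Kuhn D, Rustem B (2013) Distributionally robust joint chance constraints with second-order moment information. *Math. Programming* 137(1–2):167–198.

# E-Companion

## EC.1. Proofs of the Lemmas

We use the self-bounding inequality of Boucheron et al. (2000), applied to submodular functions as in Vondrák (2010). Let $Z\ge0$ be a nondecreasing submodular function of independent signs. Suppose that changing one sign changes $Z$ by at most $\alpha>0$. Then, for $x>0$,

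$$\mathbb P\{Z\le\mathbb EZ-x\}\le\exp\Big(-\frac{x^2}{2\alpha\,\mathbb EZ}\Big),\qquad \mathbb P\{Z\ge\mathbb EZ+x\}\le\exp\Big(-\frac{x^2}{2\alpha(\mathbb EZ+x/3)}\Big). \tag{EC.1}$$

*Proof of Lemma 1.* As a function of $s\ge0$, each payoff is a sum of terms $g(a^\top s)$. Here $a\ge0$, and $g$ is nondecreasing and concave with $g(0)=0$. Each such term has the properties in (a), and it satisfies $g(\lambda x)\le\lambda g(x)$ for $\lambda\ge1$. This proves (a) for $F$, as well as (b).

For $\min\{F,t\}$, only diminishing returns needs checking. Its increment from $x$ to $x+u$ is

$$\min\{F(x+u)-F(x),\ (t-F(x))_+\},$$

and both entries are nonincreasing in $x$.

For (c), a vector with law in $\mathcal D$ is distributed as $|\xi|\circ\sigma$, with $\sigma$ independent of $|\xi|$. Conditioning on $|\xi|$ gives one inequality. The other holds because the law of each $b\circ\sigma$ belongs to $\mathcal D$. ∎

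*Proof of Lemma 2.* Put $L=\ln(2/\eta)$ and $\alpha=\theta^2t/(2L)$. Write $f(A)$ for the value of $f$ when exactly the coordinates in $A$ are $+1$.

Reveal coordinates one at a time, and let $A$ be the set of those found to be $+1$. While $f(A)<t$ and some unrevealed $v$ has $f(A\cup\{v\})-f(A)>\alpha$, reveal the least such $v$.

At all times $f(A)\ge\alpha|A|$. More than $h$ coordinates are therefore revealed only if fewer than $t/\alpha\le h/4$ of the first $h$ answers are $+1$. The answers, padded with fresh signs after stopping, are independent and uniform. By Hoeffding's inequality, this event has probability at most $e^{-h/8}\le\eta/2$.

Now condition on a run that stops with a revealed set $S$ of size at most $h$. The other signs remain uniform. By monotonicity, the conditional mean $\bar f$ lies in $[\mathbb E_S^-f,\mathbb E_S^+f]$. If $f(A)<t$, then the stopping rule and submodularity show that every increment of the restricted function is at most $\alpha$.

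For (a), if $f(A)\ge t$, then $f\ge t$ surely. Otherwise, (EC.1) with $x=\theta\bar f$ and $\bar f\ge t$ bounds the conditional probability by $\exp(-\theta^2t/(2\alpha))=\eta/2$.

For (b), we have $f(A)\le\bar f\le(1-\theta)t$, so the increments are at most $\alpha$. Apply (EC.1) with $x=t-\bar f\ge\theta t$. Since $\bar f+x/3\le t$, the conditional probability is again at most $\eta/2$.

Adding the probability of a long run proves both parts. ∎

*Proof of Lemma 3.* Let $\Phi(\mathcal K)=\mathbb E_{\mathcal K}^-f\in[0,t]$, and start with $\mathcal K=\emptyset$. As long as some $S\subseteq\mathcal V\setminus\mathcal K$ satisfies

$$|S|\le h_{|\mathcal K|}\qquad\text{and}\qquad\Phi(\mathcal K)-\Phi(\mathcal K\cup S)>\theta t,$$

add $S$ to $\mathcal K$. There are fewer than $m$ such steps. Each multiplies $|\mathcal K|+\ell$ by at most $1+8m^2\le(3m)^2$, so the final size satisfies $K\le\bar K$.

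Fix $z$ and $S$ as in the statement. By diminishing returns, raising the coordinates in $S$ has the greatest effect when the core is at $-\mathbf 1$. Hence

$$\mathbb Ef_z-\mathbb E_S^-f_z\le\Phi(\mathcal K)-\Phi(\mathcal K\cup S)\le\theta t .$$

Next fix all coordinates outside $S$ and suppress them from the notation. For $\tau\in\{-1,1\}^S$, diminishing returns with $u=\tau+\mathbf 1$ gives

$$f_z(\mathbf 1)-f_z(-\tau)\le f_z(\tau)-f_z(-\mathbf 1).$$

Averaging over $\tau$ and the other signs yields $\mathbb E_S^+f_z-\mathbb Ef_z\le\mathbb Ef_z-\mathbb E_S^-f_z\le\theta t$. The middle inequality of the lemma is monotonicity. ∎

## EC.2. Proofs of Propositions 2–4

A concave function $g$ on $[-1,1]$ satisfies

$$g(b)+g(-b)\ge g(1)+g(-1)\qquad\forall b\in[0,1]. \tag{EC.2}$$

Applied one coordinate at a time, this shows that replacing signs $\sigma_v$ by $b_v\sigma_v$ cannot lower the mean of a payoff.

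*Proof of Proposition 2.* Write $U=U_c(\boldsymbol p)$, and assume $U>0$, since otherwise the claim is trivial. By Lemma 1(c), it suffices to consider $\xi=b\circ\sigma$ for a fixed $b\in[0,1]^n$.

For $v\in\mathcal K$, put $b'_v=\max\{1,\lceil mb_v\rceil\}/m$, so that $b_v\le b'_v\le b_v+\theta$. Put $b'_v=b_v$ elsewhere, and let $\xi'=b'\circ\sigma$. If $\sigma_v=-1$, then $s_v(\xi')\le s_v(\xi)$. If $\sigma_v=1$, then

$$s_v(\xi')\le s_v(\xi)+\theta\hat s_v\le(1+\theta)s_v(\xi),$$

because $\hat s_v\le\mu_v\le s_v(\xi)$. By Lemma 1(b), the event $F(\xi)<(1-2\theta)U$ implies $F(\xi')<(1-\theta)U$.

The vector $z=\xi'_{\mathcal K}$ is uniform on an orbit, so $\mathbb P\{z\notin\mathcal G\}\le a_K2^{-K}$. Condition on some $z\in\mathcal G$, and regard $F(\xi')$ as a function $f$ of the signs outside $\mathcal K$. This function is nonnegative, nondecreasing, and submodular. Monotonicity on $S$ and (EC.2) on the other coordinates give

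$$\mathbb E_S^-f\ge M(\boldsymbol p,z,S)\ge U\qquad\text{whenever }|S|\le h_K .$$

Lemma 2(a) now gives $\mathbb P\{f<(1-\theta)U\}\le\eta_K$. The total failure probability is at most $a_K2^{-K}+\eta_K$, which is at most $\varepsilon$ by (1). ∎

*Proof of Proposition 3.* Let $t=Q(\boldsymbol p)$. If $t=0$, any certificate works. Otherwise, take $f$ and $\mathcal K$ from Lemma 3 and define

$$\mathcal G=\{z\in\mathcal Z^{\mathcal K}:\ \mathbb Ef_z>(1-2\theta)t\}.$$

For $z\in\mathcal G$ and $|S|\le h_K$, we have $M(\boldsymbol p,z,S)\ge\mathbb E_S^-f_z\ge(1-3\theta)t$. It remains to show that $(\mathcal K,\mathcal G)$ is a certificate.

If $z\in\mathcal Z^{\mathcal K}\setminus\mathcal G$, Lemma 3 gives $\mathbb E_S^+f_z\le(1-\theta)t$ for all $|S|\le h_K$. By Lemma 2(b), given this $z$, we have $F<t$ with probability at least $1-\eta_K$.

Suppose that some orbit contains $a_K+1$ such points. Let $\xi_{\mathcal K}$ be uniform on that orbit, and let the other coordinates be independent uniform signs. This law belongs to $\mathcal D$. Using $a_K+1\le2^K$ and (1), we obtain

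$$\mathbb P\{F<t\}\ge(a_K+1)2^{-K}(1-\eta_K)\ge(a_K+1)2^{-K}-\eta_K>\varepsilon .$$

This contradicts $t=Q(\boldsymbol p)$. ∎

*Proof of Proposition 4.* For delivery, $M$ is linear in the plan, and we take $\hat M=M$.

**Revenue.** We use two published results. First, for some $r=O(\beta^{-2}\log^2(1/\beta))$, every $r$-wise independent law of uniform signs gives each halfspace its probability under full independence to within $\beta$ (Diakonikolas et al. 2010). Second, such a law can be realized as the uniform law on a multiset $\Omega$ constructed in time $(n+1)^{O(r)}$ (Alon et al. 1986). Take $\beta=\theta/8$.

Fix a plan and a campaign $w$. With $z$ and $S$ fixed, its spending before truncation is $X=x_0+\sum_vx_v\sigma_v$. It is nonnegative for every sign vector, so symmetry gives $0\le X\le2x_0$. Under any law of the signs,

$$\mathbb E\min\{X,B_w\}=\int_0^{\min\{B_w,2x_0\}}\mathbb P\{X>y\}\,dy .$$

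Replacing independent signs by $\Omega$ therefore changes this mean by at most $2\beta\min\{B_w,x_0\}$. Under independence, $\mathbb P\{X\ge x_0\}\ge1/2$, so the mean is at least $\min\{B_w,x_0\}/2$. The relative error is thus at most $\theta/2$, for every plan and campaign. Let $\hat M$ be the average revenue over $\Omega$ divided by $1+\theta/2$. It has the required form and bounds.

**Reach.** Here $M$ is a nonnegative rational combination of at most $2n$ functions $g(p)=\psi_v(s,p)$ with rational $s\ge1$. It suffices to approximate each one. The bracket in the definition of $\psi_v$ is nonnegative, nonincreasing, and convex in $p$. Since $s\ge1$, the function $g$ is nondecreasing and concave, with $g(0)=0$.

For $a\ge1$ and $y\in[0,1]$, we have $ay(1-ay/2)\le1-(1-y)^a\le ay$. Applying this twice gives

$$(1-\theta/4)s\varphi p\le g(p)\le s\varphi p\qquad\text{for }0\le p\le p_0:=\frac{\theta}{4s\varphi}.$$

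Take the breakpoints $p_l=\min\{1,(1+\theta/4)^lp_0\}$, stopping at $1$. There are $O(\theta^{-1}\log(s\varphi/\theta))$ of them. Compute rationals $y_l\in[(1-\theta/4)g(p_l),\,g(p_l)]$. Since $g(p_l)\ge\theta/8$, this only requires evaluating elementary functions to absolute accuracy of order $\theta^2$, which takes polynomial time.

Let $\hat g$ be the upper concave hull of $(0,0)$ and the points $(p_l,y_l)$. It is a minimum of rational affine functions, and $\hat g\le g$ by concavity. On $[0,p_0]$,

$$\hat g(p)\ge py_0/p_0\ge(1-\theta/4)^2g(p).$$

On $[p_l,p_{l+1}]$, we have $\hat g(p)\ge(1-\theta/4)g(p_l)$ and $g(p)\le(1+\theta/4)g(p_l)$. Hence $\hat g\ge(1-\theta)g$ on $[0,1]$. ∎

## EC.3. Proof of Theorem 1

**Feasibility.** Let $(\boldsymbol p,t)$ be feasible for some ADP-C. Since $\hat U_c\le U_c$, Proposition 2 gives $Q_0(\boldsymbol p)\ge t$ and $Q_i(\boldsymbol p)\ge T_i$ for $i\in\mathcal I\setminus\mathcal I_f$.

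Now let $i\in\mathcal I_f$. Fix $b\in[0,1]^n$ and put $Z=F_i(\boldsymbol p,b\circ\sigma)$. Changing one sign changes $Z$ by at most $\Delta_i$. For delivery this is immediate. For reach, let $\rho\in[1-1/N_v,1]$ be the bracket in $\psi_v$. An increase of $x$ in supply then raises reach by

$$N_v\rho^s(1-\rho^x)\le N_v\big(1-(1-1/N_v)^{\lceil x\rceil}\big)\le\lceil x\rceil .$$

We may therefore use (EC.1) with $\alpha=\delta^2T_i/(8\ln(1/\varepsilon_i))\ge\Delta_i$. By (EC.2), $\mathbb EZ\ge M_i(\boldsymbol p)\ge T_i/(1-\delta/2)$. Consequently,

$$\mathbb P\{Z<T_i\}\le\mathbb P\{Z\le(1-\delta/2)\mathbb EZ\}\le\exp\Big(-\frac{\delta^2T_i}{8\alpha}\Big)=\varepsilon_i .$$

Lemma 1(c) completes the proof of (i).

**Near-optimality.** Let $\boldsymbol p'\in\mathcal P_\delta$. For $i=0$ and each $i\in\mathcal I\setminus\mathcal I_f$, choose the certificate $c_i$ that Proposition 3 gives for $\boldsymbol p'$. Then

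$$(1-2\theta)\hat U_{c_i}(\boldsymbol p')\ge(1-2\theta)(1-\theta)(1-3\theta)Q_i(\boldsymbol p')\ge(1-\delta)Q_i(\boldsymbol p').$$

For $i\in\mathcal I_f$, the variable $F_i(\boldsymbol p',\sigma)$ is a sum of functions of single signs, so it is symmetric about its mean. It is at most $M_i(\boldsymbol p')$ with probability at least $1/2>\varepsilon_i$. Hence $Q_i(\boldsymbol p')\le M_i(\boldsymbol p')$, and

$$(1-\delta/2)\hat M_i(\boldsymbol p')\ge(1-\delta/2)(1-\theta)Q_i(\boldsymbol p')\ge T_i .$$

Thus $(\boldsymbol p',(1-\delta)Q_0(\boldsymbol p'))$ is feasible for one of the enumerated programs. This proves (ii), and it shows that a report of emptiness is correct.

**Running time.** Each payoff has at most $(n+1)^{\bar K}2^{(2m)^{\bar K}}$ certificates, and we combine at most $k+1$ of them. Each certificate involves at most $(2m)^{\bar K}(n+1)^{h_{\bar K}}$ pairs $(z,S)$. Each $\hat M$ is built in time $(n+1)^{O(m^2\log^2m)}$ times a polynomial in $m$ and the input length. Linear programming takes polynomial time, and $\bar K\le h_{\bar K}=m^{O(m)}\log q$. The stated degree follows. ∎

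## EC.4. Proof of Proposition 1

Take $\varphi=1$, no guaranteed campaigns, and four segments with $\mu_v=H$ and $\hat s_v=H-1$. Two spot campaigns target all four. Campaign 1 has price $2$ and budget $8$. Campaign 2 has price $1$ and budget $8H$.

ADP-1 maximizes the least revenue over $\xi\in[-1,0]^n$ with $\sum_v\xi_v\ge-\Gamma$. Here $\Gamma=g^{-1}(n,1/10)$, where $g(n,\Gamma)$ is the binomial tail bound in Theorem 1 of Shen et al. This bound decreases in $\Gamma$, and $g(n,4)\to1/2$ as $n\to\infty$. Adding enough untargeted segments therefore makes $\Gamma\ge4$.

The objective of ADP-1 is then the revenue when all four supplies equal $1$, namely $\sum_v(2p_{v1}+p_{v2})$. Its unique maximizer gives everything to campaign 1, and that plan never earns more than $8$.

The plan that gives everything to campaign 2 earns at least $H$ whenever one of the four $\xi_v$ is nonnegative. Under every law in $\mathcal D$, this has probability at least $15/16>9/10$. ∎

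## EC.5. Proof of Theorem 2

Write $\varepsilon=\varepsilon_0$. Both reductions use the following two constructions.

**Coverage instances.** Given targeting sets and budgets, put $\varphi=\mu_v=\hat s_v=1$ and $e_{vw}=|\mathcal W|B_w$. Call segment $v$ *high* if $\sigma_v=1$, and call a campaign *covered* if it targets a high segment. Let $C(\sigma)$ be the total budget of the covered campaigns.

Every plan satisfies $F_0(\boldsymbol p,\sigma)\le C(\sigma)$. The plan $p_{vw}=1/|\mathcal W|$ satisfies $F_0(\boldsymbol p,b\circ\sigma)\ge C(\sigma)$ for every $b$. By Lemma 1(c), the optimum of ADP-0 is

$$\mathrm{OPT}=\max\{t:\ \mathbb P\{C\ge t\}\ge1-\varepsilon\}. \tag{EC.3}$$

**Comparators.** Let $x=\sum_{i=1}^rx_i2^{-i}\in(0,1)$, with binary digits $x_i$. Use $r$ new segments. For each $i$ with $x_i=1$, create a campaign targeting $\{i\}\cup\{l<i:x_l=0\}$.

Read the segments as binary digits, with high meaning $1$. Some campaign is uncovered exactly when the resulting number is less than $x$, which has probability $x$. Exactly one campaign is uncovered with probability at least $2^{-r}$, as one sees by taking the digits of $x$ and changing the last $1$ to $0$.

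*Proof of (a).* For non-dyadic $\varepsilon$, apply Theorem 1 with $\mathcal P=\mathcal P_0$ and $\mathcal I=\emptyset$. Now let $\varepsilon$ be dyadic, with $r$ binary digits.

We use the following result of Berman and Karpinski (1999). There is a constant $\lambda\in(0,1)$ such that, given an integer $a\le\nu$ and a graph with $\nu$ vertices and maximum degree three, it is NP-hard to distinguish these cases:

- YES: some independent set has size $a$.
- NO: every independent set has size at most $a-\lambda\nu$.

We may assume $\nu>2r+1$. Put $\kappa=\lceil4/\lambda\rceil$ and $\gamma=2^{-\kappa(\nu-a)}$, and give each vertex $\kappa$ segments. For every edge and every choice of one segment from each endpoint, create a unit-budget campaign targeting those two segments. Let $W\le\frac32\kappa^2\nu$ be the number of these campaigns, and let $Y$ be the number that are uncovered.

In the YES case, $Y=0$ whenever all segments outside an independent set of size $a$ are high. Thus $\mathbb P\{Y=0\}\ge\gamma$.

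In the NO case, consider the set of vertices that have at least one low segment. It spans at most $Y$ edges, so its size is at most $a-\lambda\nu+Y$. A union bound over this set gives

$$\mathbb P\{Y\le\lambda\nu/2\}\le2^\nu\,2^{-\kappa(\nu-a+\lambda\nu/2)}\le2^{-\nu}\gamma .$$

Next add *large* campaigns, each with budget $B=2\kappa^2\nu\ge W$. They are the $c\le r$ campaigns of a comparator for $\varepsilon$, together with one campaign that targets $\kappa(\nu-a)+r+1$ further new segments. The last campaign is uncovered with probability $\beta=2^{-r-1}\gamma$.

All large campaigns are covered with probability $(1-\varepsilon)(1-\beta)$. Exactly one is uncovered with some probability $\pi\ge2^{-r}(1-\beta)\ge2^{-r-1}$. These events are independent of $Y$.

For $0\le y<B$, let $t_y=cB+W-y$. Then $C\ge t_y$ holds exactly when all large campaigns are covered, or exactly one is uncovered and $Y\le y$. By (EC.3),

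$$\mathrm{OPT}\ge t_y\iff\pi\,\mathbb P\{Y\le y\}\ge(1-\varepsilon)\beta .$$

In the YES case, $\pi\,\mathbb P\{Y=0\}\ge\beta$, so $\mathrm{OPT}\ge t_0$. In the NO case,

$$\pi\,\mathbb P\{Y\le\lambda\nu/2\}\le2^{r+1-\nu}\beta<2^{-r}\beta\le(1-\varepsilon)\beta,$$

so $\mathrm{OPT}<t_0-\lambda\nu/2$. Since $t_0\le(r+1)B$, the relative gap is at least the constant $\lambda/(4\kappa^2(r+1))$. An approximation scheme would distinguish the two cases.

*Proof of (b).* Counting the vertex covers of a graph is the monotone 2-SAT counting problem, which is #P-complete (Valiant 1979). Let a graph on $\nu$ vertices have $I$ vertex covers, and fix an integer $u$ with $2^{-u}<\varepsilon$.

Create one segment per vertex and $u$ common segments. For each edge, create a unit-budget campaign targeting its endpoints and the common segments. All these campaigns are covered with probability $G(I)$, where

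$$G(i)=1-2^{-u}+2^{-u-\nu}i\in(1-\varepsilon,1]\qquad(0\le i\le2^\nu).$$

Given an integer $i\in[1,2^\nu]$, consider the interval

$$\Big[\frac{1-\varepsilon}{G(i)},\ \frac{1-\varepsilon}{G(i-1)}\Big)\subset(0,1).$$

Its length is at least $(1-\varepsilon)2^{-u-\nu}$, so we can compute a dyadic number $1-x$ in it with $\nu+O(1)$ digits. Add a comparator for $x$ with unit budgets.

All campaigns are now covered with probability $(1-x)G(I)$, which is at least $1-\varepsilon$ exactly when $I\ge i$. By (EC.3), $\mathrm{OPT}=|\mathcal W|$ in that case, and $\mathrm{OPT}\le|\mathcal W|-1$ otherwise. A fully polynomial scheme with $\delta=1/(2|\mathcal W|)$ would decide which holds. Binary search would then compute $I$ in polynomial time, implying P = NP. ∎

## EC.6. Proof of Proposition 5

**An orientation problem.** We start from the graph-balancing reduction of Ebenlendr et al. (2014). Satisfiability is NP-complete when each clause has two or three literals and each variable occurs at most three times (Tovey 1984). After repeatedly eliminating pure literals, each literal occurs at most twice.

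Create a vertex of capacity $2$ for each literal. For each clause, create a vertex whose capacity is its length minus one. Join complementary literals by an edge of weight $2$, and join each clause to its literals by edges of weight $1$. The total weight incident to any vertex is at most $4$. Call an orientation *valid* if the weight entering each vertex is at most its capacity.

A valid orientation exists exactly when the formula is satisfiable. Given a satisfying assignment, point each weight-2 edge to the false literal. Point one edge of each clause to a true literal and its other edges to the clause. Conversely, given a valid orientation, declare a literal true if it does not receive its weight-2 edge. Every clause must send an edge to some literal, and that literal is true.

**The planning instance.** Take $\varphi=1$, no reach constraints, and no spot campaigns. Each vertex becomes a segment with $\mu_v=\hat s_v$ equal to its capacity plus one. An edge of weight $\omega$ becomes a guaranteed campaign $j$ with demand $\frac94(1-\delta)\omega>2\omega$ and risk level $3/10$. It targets its two endpoints and two private segments with $\mu_v=\hat s_v=\omega$. Call $\mu_vp_{vj}$ its *allocation* from $v$.

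**A valid orientation makes $\mathcal P_\delta$ nonempty.** Allocate $\omega$ from each private segment, $5\omega/4$ from the head, and $\omega/4$ from the tail. A vertex supplies its entering weight plus one quarter of its incident weight. This is at most its capacity plus one, so the plan lies in $\mathcal P_0$.

Under $\xi=b\circ\sigma$, the delivery is $\frac72\omega+\sum_{l=1}^4c_l\sigma_l$. Order the coefficients so that $c_1\ge\dots\ge c_4\ge0$. Then $c_1\le5\omega/4$ and $c_3+c_4\le5\omega/4$. Delivery falls below $9\omega/4$ only if $\sum_lc_l\sigma_l<-5\omega/4$.

This is impossible when $\sigma_1=1$, since the sum is then at least $-c_3-c_4$. When $\sigma_1=-1$, it requires the other three terms to have a negative sum, which has probability at most $1/2$. The failure probability is thus at most $1/4<3/10$, and the plan lies in $\mathcal P_\delta$.

**A plan meeting the original demands gives a valid orientation.** Suppose that both endpoint allocations of some campaign are at most $\omega$. Under uniform signs, at most one of its four segments is high with probability $5/16>3/10$. Its delivery is then at most $2\omega$, so its chance constraint fails.

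Every edge therefore has an endpoint with allocation greater than its weight. Point the edge to that endpoint. The weight entering a vertex is then an integer strictly below its capacity plus one, so the orientation is valid.

An algorithm with the conclusion of Theorem 1 would therefore return a plan exactly when the formula is satisfiable. ∎
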